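\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[utf8]{inputenc}
\usepackage{geometry,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Hs}{\mathbf{H}_{\sigma,\alpha}}
\newcommand{\Hf}{\mathbf{H}_f}
\newcommand{\Hg}{\mathbf{H}_{\mathrm{Steps}}}
\newcommand{\step}[1]{\par\smallskip\noindent\underline{$\bullet$ #1}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\title{Stochastic adaptive algorithms trapped at strict saddle points:\\ the minimal size of the mini-batches}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that the Adagrad/Rmsprop recursion studied by Gadat and Gavra can converge to a strict saddle point, with positive probability and from every initialization. In our examples the samples are i.i.d., the noise is Gaussian and uniformly elliptic, and SGD finds a global minimizer almost surely. The trap comes from the variance of the noise, which steers the iterates through the preconditioner. We also determine when this can happen. With steps $n^{-\beta}$, $1/2<\beta<1$, weights $n^{-r}$ on the squared gradients and mini-batches of size $n^{2s}$, avoidance of strict saddles is guaranteed for $C^k$ objectives, $2\le k<\infty$, if and only if $r+s\ge\beta-1/2$. The mini-batches therefore have a minimal size rather than a maximal one. For $C^\infty$ objectives the threshold drops to $3\beta/2-1$. Both thresholds are computed for every H\"older regularity of the variance, and traps disappear when the variance is Lipschitz.
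\end{abstract}

\section{Introduction}
\subsection{Stochastic optimization and local traps}

Consider the minimization of a non-convex expected loss $f(\theta)=\E[\tilde f(\theta,X)]$, $\theta\in\R^d$, from unbiased evaluations of its gradient. A \emph{strict saddle} is a critical point at which the Hessian of $f$ has a negative eigenvalue. When the noise excites every direction, stochastic gradient descent (SGD) almost surely does not converge to such a point. This principle goes back to \cite{Pem,BD}; see also \cite{Ben,BF,MHKC}, and \cite{RT} for a corrected and extended form of \cite{BD}.

Two concurrent works carried it over to adaptive methods, which divide each coordinate of the gradient by an estimate of its size. Barakat, Bianchi, Hachem and Schechtman \cite{BBHS} treat a family that includes Adam and Rmsprop. Their batch size is fixed, and their assumptions make the second moment of the gradient at least locally Lipschitz in $\theta$. Gadat and Gavra \cite{GG} assume no regularity of the variance and allow growing mini-batches. With steps $n^{-\beta}$, weights $n^{-r}$ on the squared gradients and batches of size $n^{2s}$, their trap avoidance theorem\footnote{Theorem 3 of \cite{GG} is formally stated for local maxima. Its discussion and its proof concern saddle points as well, and we adopt this reading.} requires $1/2<\beta<1$ and
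\begin{equation}\label{eq:GG}
s\le\frac{1-\beta}{2},\qquad (1-\beta)\vee\Big(\frac\beta2+s\Big)<r<\beta .
\end{equation}
They ask whether their restriction on the batches is necessary, and how large the batches may be. More recently, \cite{QMMZ} proved avoidance without excitation, for random initializations and sampled vector fields that are continuously differentiable near the saddle.

The negative results we know of have other causes. Those of \cite{RKK} rely on the correlation between a gradient and the preconditioner applied to it, which is absent from the recursion of \cite{GG}. The example of \cite{LH} has a non-smooth objective and bounded noise, and its trap disappears under Gaussian noise.

This paper shows that, for adaptive methods, unbiased and uniformly elliptic noise does not suffice to avoid strict saddles. Some condition on $(\beta,r,s)$ is necessary, and we find it: \eqref{eq:GG} can be weakened to $r+s\ge\beta-1/2$, and no further. The mechanism is a feedback loop. A displacement in the unstable direction changes the variances of the coordinates of the gradient. This tilts the preconditioner, which turns part of the descent along the stable directions into a restoring force.

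\section{Adaptive algorithms and main results}
\subsection{Definition of the method}

Products $u\cdot v$, squares $u^{\odot2}$, quotients and square roots of vectors are taken coordinate by coordinate. A scalar added to a vector is added to each coordinate. Given $\varepsilon>0$ and $(\theta_1,w_1)\in\R^d\times\R_+^d$, the algorithm of \cite{GG} is
\begin{equation}\label{eq:algo}
\begin{cases}
\theta_{n+1}=\theta_n-\gamma_{n+1}\dfrac{g_{n+1}}{\sqrt{w_n+\varepsilon}}\\[2mm]
w_{n+1}=w_n+\gamma_{n+1}\big(p_n\,g_{n+1}^{\odot2}-q_nw_n\big)
\end{cases}
\qquad g_{n+1}=\nabla f(\theta_n)+\sigma_{n+1}\zeta_{n+1}.
\end{equation}

\subsection{Assumptions and notations}

We write $\F_n=\sigma(\zeta_2,\dots,\zeta_n)$ and $\tau_n=\gamma_1+\dots+\gamma_n$. Euclidean and operator norms are denoted by $|\cdot|$. The symbols $\lesssim$ and $\asymp$ hide positive multiplicative constants.

\paragraph{Assumption $\Hg$.} For some $\beta\in(1/2,1]$, $r,s\ge0$ and $\gamma_1,p_1,q,\sigma>0$,
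$$
\gamma_n=\gamma_1n^{-\beta},\qquad p_n=p_1n^{-r},\qquad q_n=q,\qquad \sigma_n=\sigma/\sqrt{b_n},\qquad \gamma_2q<1 .
$$
The batch size satisfies $b_n\sim n^{2s}$, with $b_n=1$ if $s=0$.

\paragraph{Assumption $\Hs$, $0\le\alpha\le1$.} There are $c,C>0$ such that, for all $n$ and all $u\in\R^d$,
$$
\E[\zeta_{n+1}|\F_n]=0,\qquad \E[|\zeta_{n+1}|^4|\F_n]\le C,\qquad \E[\langle u,\zeta_{n+1}\rangle^2|\F_n]\ge c|u|^2 .
$$
If $\alpha>0$, we also require that $\E[\zeta_{n+1}^{\odot2}|\F_n]=S(\theta_n)$ for a locally $\alpha$-H\"older function $S$. The case $\alpha=0$ is the noise assumption of \cite[Theorem 3]{GG}, with ellipticity understood conditionally, as in the proof given there.

\paragraph{Assumption $\Hf$.} As in \cite{GG}, $f$ is coercive, $\min f>0$, $\nabla f$ is Lipschitz, $|\nabla f|^2\lesssim f$, and the critical points in each level set form a locally finite set. Our examples satisfy $\Hf$. Our avoidance result does not need it.

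\paragraph{The sampling model of the examples.} We use the losses
\begin{equation}\label{eq:loss}
\tilde f(\theta,X)=f(\theta)+\sigma\langle X,\Phi(\theta)\rangle .
\end{equation}
Here $X$ is centered, with identity covariance and moments of all orders. The map $\Phi:\R^d\to\R^d$ is \emph{admissible}: it is $C^1$, $D\Phi$ is $\alpha$-Hölder, and $|D\Phi-I|\le1/2$. Averaging $\nabla_\theta\tilde f$ over $b_{n+1}$ fresh samples gives
$$
\zeta_{n+1}=D\Phi(\theta_n)^{\top}\bar X_{n+1},
$$
where $\bar X_{n+1}$ is the sum of the samples divided by $\sqrt{b_{n+1}}$. Each moment of $\bar X_{n+1}$ is bounded in $n$, and $\Hs$ holds. If $X$ is Gaussian, then $\bar X_{n+1}\sim\mathcal N(0,I)$ and $b_n$ need not be an integer.

\subsection{Main results}

Everything is governed by the exponent
\begin{equation}\label{eq:kappa}
\kappa:=(1-\alpha)\Big(\frac\beta2+s\Big)-r-2s .
\end{equation}
Its heuristic meaning is the following. While $\tau_n$ increases by one, the noise moves $\theta_n$ by about $\rho_n=\sqrt{\gamma_n}\,\sigma_n$. Such a move can change $w_n$ by $p_n\sigma_n^2\rho_n^\alpha$, and hence the drift by $p_n\sigma_n^2\rho_n^\alpha|\nabla f(\theta_n)|$. This response exceeds $\rho_n$ when $|\nabla f(\theta_n)|\gg n^{-\kappa}$.

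\paragraph{Convergence towards a strict saddle.}
We call $(f,\Phi)$ a \emph{trapping example} if:
\begin{itemize}
\item $f$ satisfies $\Hf$ and $\Phi$ is admissible;
\item $f$ has exactly three critical points, namely two global minimizers and a strict saddle at $0$;
\item for Gaussian samples in \eqref{eq:loss}, $\PP(\theta_n\to0)>0$ for \emph{every} initialization $(\theta_1,w_1)$.
\end{itemize}

\begin{theorem}\label{thm:trap}
Assume $\Hg$, and let $\varepsilon>0$ and $0\le\alpha<1$.
\begin{itemize}
\item[$i)$] If $\beta<1$ and $\kappa>(1-\beta)/2$, then for every finite $k$ there is a trapping example, in some dimension $d$, with $f$ of class $C^k$.
\item[$ii)$] If $\beta<1$ and $\kappa>1-\beta$, there is a trapping example with $d=2$, in which $f$ is $C^\infty$ and is a polynomial near $0$.
\item[$iii)$] If $\beta=1$, $\kappa>0$ and $\gamma_1q>2(r+2s)/(1-\alpha)$, there is a trapping example with $d=2$, in which $f$ is $C^\infty$ and is a non-degenerate quadratic polynomial near $0$.
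\end{itemize}
\end{theorem}

The last condition in $iii)$ is void when $r=s=0$. It is always compatible with $\gamma_2q<1$, because $\kappa>0$ forces $(r+2s)/(1-\alpha)<1$. The examples depend on the parameters of the algorithm. Gaussian samples serve only to reach the trap from an arbitrary starting point: Proposition \ref{prop:trap} shows that the trap also operates for finite sums, for instance when $X$ is uniform on $\{-1,1\}^d$.

\paragraph{Optimality of the thresholds.}

\begin{theorem}\label{thm:avoid}
Assume $\Hg$, $\Hs$, and one of the following conditions:
\begin{itemize}
\item[$i)$] $f$ is $C^2$ and $\kappa\le(1-\beta)/2$;
\item[$ii)$] $f$ is $C^\infty$, $\kappa<1-\beta$ and $\alpha+r+s>0$.
\end{itemize}
Then, for every initialization, almost surely $(\theta_n)_{n\ge1}$ does not converge to a strict saddle of $f$.
\end{theorem}

\begin{corollary}\label{cor}
Assume $\Hg$ with $\beta<1$, and fix $\alpha\in[0,1]$ and $2\le k<\infty$. Algorithm \eqref{eq:algo} almost surely avoids strict saddles, in every dimension, for every $C^k$ function satisfying $\Hf$ and every noise satisfying $\Hs$, if and only if
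$$
r+(1+\alpha)s\ \ge\ \Big(1-\frac\alpha2\Big)\beta-\frac12 .
$$
\end{corollary}

We draw four consequences.

\smallskip\noindent$\bullet$ \emph{The setting of \cite{GG}.} For $\alpha=0$, the condition is $r+s\ge\beta-1/2$. Traps do occur in the range $r<\beta$, $\beta+r+2s>1$ where \cite{GG} proves convergence to a critical point. For example, $(\beta,r,s)=(0.9,0.2,0)$ satisfies all of \eqref{eq:GG} except $r>\beta/2+s$, and Theorem \ref{thm:trap} $ii)$ applies. For $\beta=1$, \cite{GG} suggests the limiting conditions $r\in[1/2,1]$ and $s\le1/2$. The bound $r\ge1/2$ is exact at $s=0$, whereas increasing $s$ only relaxes the condition.

\smallskip\noindent$\bullet$ \emph{Minimal batch size.} For Rmsprop with constant weights ($r=0$) and $\alpha=0$, the smallest polynomial batch size that guarantees avoidance for $C^k$ objectives is $n^{2\beta-1}$. For $C^\infty$ objectives and $\beta>2/3$, the critical size is $n^{3\beta-2}$.

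\smallskip\noindent$\bullet$ \emph{Regularity of the variance.} For $r=s=0$, avoidance is guaranteed for $C^k$ objectives exactly when $\alpha\ge2-1/\beta$, including at $\beta=1$. In particular, with steps $\gamma_1/n$, no H\"older exponent $\alpha<1$ is enough, even at a quadratic saddle in the plane.

\smallskip\noindent$\bullet$ \emph{Separation from SGD.} The proof of Theorem \ref{thm:avoid} also covers $p_1=0$. With $w_1=0$ this is SGD, and $r$ can be taken arbitrarily large. On a trapping example, SGD satisfies $\nabla f(\theta_n)\to0$ with $f(\theta_n)$ convergent \cite{BT}, so it converges to one of the three critical points. It therefore converges almost surely to a global minimizer.

\smallskip
We do not settle $\beta=1$ when $\kappa>0$ and $\gamma_1q\le2(r+2s)/(1-\alpha)$. For $C^\infty$ objectives, we do not settle the boundary $\kappa=1-\beta>0$, nor the case $\alpha=r=s=0$ with $\beta\le2/3$.

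\subsection{Organization of the paper}

Section \ref{sec:valley} builds landscapes along which the gradient decays slowly. Spiralling gradient curves of infinite length are classical (see \cite{DLS}). Our spiral is packed into many dimensions, in the spirit of Whitney's example \cite{Whi}. Section \ref{sec:trap} builds the feedback loop and proves Theorem \ref{thm:trap}. Section \ref{sec:avoid} proves Theorem \ref{thm:avoid} by comparing two conditionally independent continuations of a run. Comparing two trajectories near a saddle is an idea found in \cite{Jin}. The weighted norm is that of the Lyapunov--Perron method, which \cite{QMMZ} applies pathwise to stochastic recursions. The $C^\infty$ case also uses Yomdin's quantitative Sard theorem \cite{Yom}.

\section{Landscapes with a slowly decaying gradient}\label{sec:valley}

\begin{definition}\label{def:valley}
Let $U:\R^N\to\R_+$ be $C^3$ and equal to $|y|^2$ plus a constant for large $|y|$. Assume that $0$ is its only critical point, that $U(0)=0$ and that $\nabla^2U(0)=0$. We say that $U$ is a \emph{slow valley of exponent $\omega>1/2$} if there is an open set $\mathcal C\subset\R^N\setminus\{0\}$ such that:
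\begin{itemize}
\item[$(a)$] $U(\mathcal C)$ contains an interval $(0,u_0)$, and $|\nabla U|\asymp U^\omega$ on $\mathcal C$;
\item[$(b)$] for every compact $I\subset(0,\infty)$ there is $c>0$ such that $y-a\nabla U(y)+e\in\mathcal C$ whenever $y\in\mathcal C$, $|y|\le c$, $a\in I$ and $|e|\le c|\nabla U(y)|$.
\end{itemize}
\end{definition}

For $N=1$ and $j\ge2$, a suitable $C^\infty$ extension of $y^{2j}$ outside $[-1,1]$ is a slow valley with $\mathcal C=(0,1)$ and $\omega=1-1/(2j)$. Finite smoothness allows much larger exponents.

\begin{proposition}\label{prop:valley}
For every $k\ge3$, there are $C^k$ slow valleys of arbitrarily large exponent.
\end{proposition}

\begin{proof}
Fix an integer $m\ge2k$ and identify $\R^{2m}$ with $\mathbb C^m$. For $t\ge1$, set
$$
\varrho=\varrho(t)=t^{-1/m},\qquad \Gamma(t)=\frac{\varrho}{\sqrt m}\Big(e^{it^{1/m}},e^{it^{2/m}},\dots,e^{it}\Big).
$$
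Then $|\Gamma|=\varrho$, $|\Gamma^{(j)}|\lesssim\varrho$ for each $j$, and $|\Gamma'|^2=\varrho^2\Sigma(t)$, where
$$
\Sigma(t)=(mt)^{-2}+\frac1m\sum_{j=1}^m(j/m)^2t^{2j/m-2}\asymp1,\qquad|\Sigma'(t)|\lesssim1/t .
$$
Below, $t_0$ is large and the implicit constants do not depend on it.

\step{Step 1: a tube around the curve.} Let
$$
\mathcal T=\{\Gamma(t)+z:\ t>t_0,\ z\perp\Gamma'(t),\ |z|<3\varrho^3\}.
$$
We claim that this representation is unique. Suppose that $y$ is represented with parameters $t\le t'$, and put $v=t^{1/m}$, $v'=t'^{1/m}$. Then $|\Gamma(t)-\Gamma(t')|\le6v^{-3}$. Comparing norms gives $v'-v\lesssim1/v$. Comparing coordinates shows that each $v'^j-v^j$, $j\le m$, is within $O(v^{-2})$ of $2\pi\mathbb Z$. Hence $v'-v\lesssim v^{-2}$. If $j<m$ and $v'^j-v^j\lesssim v^{-2}$, then
$$
0\le v'^{j+1}-v^{j+1}\le(v+v')(v'^j-v^j)\lesssim1/v .
$$
This is less than $\pi$, so it is in fact $O(v^{-2})$. By induction, $t'-t\lesssim\varrho^2$. On $[t,t']$, the function $u\mapsto|y-\Gamma(u)|^2/2$ has second derivative $|\Gamma'(u)|^2+O(\varrho^4)>0$. Its derivative vanishes at both endpoints, so $t=t'$.

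Apply the implicit function theorem to $\langle y-\Gamma(t),\Gamma'(t)\rangle=0$. It shows that $\mathcal T$ is open and that $t$ and $z$ are smooth functions of $y\in\mathcal T$, with
$$
\nabla t=\frac{\Gamma'(t)}{|\Gamma'(t)|^2-\langle y-\Gamma(t),\Gamma''(t)\rangle},\qquad\nabla|z|^2=2z .
$$
View the first right-hand side as a function of $(t,y)$. Its derivatives of any order in $t$ and of order $j$ in $y$ are $O(\varrho^{-1-j})$. By induction, $|D^jt|\lesssim\varrho^{-j}$ and $|D^jz|\lesssim\varrho^{1-j}$ for $j\ge1$.

\step{Step 2: the function.} Take smooth cut-offs $\chi,\psi$ with values in $[0,1]$, such that $\chi=1$ on $[0,1]$, $\chi=0$ on $[4,\infty)$, $\psi=0$ on $[0,2]$ and $\psi=1$ on $[3,\infty)$. Put $\tilde z=z/\varrho^3$ and
$$
W(y)=|y|^2-2\,\psi(t/t_0)\,\chi(|\tilde z|^2)\,\langle\Gamma(t),z\rangle\quad\text{on }\mathcal T,\qquad W(y)=|y|^2\quad\text{elsewhere}.
$$
The function $W$ is smooth off $0$, and $W\asymp|y|^2$. Since $|D^j\tilde z|\lesssim\varrho^{-3j}$, we have $|D^jW|\lesssim|y|^{2-3j}$ near $0$.

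Let $U=\phi(W)$, where $\phi$ is smooth, $\phi(u)=u^{2k}$ on $[0,1]$, $\phi'>0$ on $(0,\infty)$, and $\phi'(u)=1$ for large $u$. Near $0$ we have $|D^jU|\lesssim|y|^{4k-3j}$. Hence $U$ is $C^k$, and its derivatives of order at most $k$ vanish at $0$.

We check that $W$ has no critical point in $\mathcal T$. Let $\Gamma^\perp$ be the component of $\Gamma$ orthogonal to $\Gamma'$. From $\langle\Gamma,\Gamma'\rangle=-\varrho^2/(mt)$ we get $|\Gamma^\perp|^2=\varrho^2\big(1-(m^2t^2\Sigma)^{-1}\big)$. Therefore $b:=\varrho^3|\Gamma^\perp|$ satisfies $b\le\varrho^4$ and $|b'|\lesssim\varrho^4/t$. Choose, locally in $t$, a smooth orthonormal frame of the hyperplane orthogonal to $\Gamma'(t)$, with first vector $\Gamma^\perp/|\Gamma^\perp|$. Let $t$ vary while the coordinates $\tilde z_1,\tilde z_2,\dots$ of $\tilde z$ in this frame stay fixed. Along this path,
$$
W=\varrho^2+\varrho^6|\tilde z|^2+2b\,\tilde z_1\big(1-\psi(t/t_0)\chi(|\tilde z|^2)\big),\qquad \frac{dW}{dt}=-\frac{2\varrho^2}{mt}+O\Big(\frac{\varrho^4}{t}\Big)<0 .
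$$
So $0$ is the only critical point of $U$.

\step{Step 3: the core of the valley.} Let $\mathcal C=\{y\in\mathcal T:\ t>3t_0,\ |z|<\varrho/t\}$. On $\mathcal C$ we have $W=\varrho^2+|z|^2$, so that
$$
\nabla U=\Lambda\Big(z-\frac{\varrho^2}{mt}\nabla t\Big),\qquad\Lambda:=4kW^{2k-1}\asymp\varrho^{4k-2}.
$$
The two terms are orthogonal, and $|\nabla t|\asymp1/\varrho$. Hence $|\nabla U|\asymp\Lambda\varrho/t\asymp U^\omega$ with
$$
\omega=\frac{4k-1+m}{4k},
$$
which tends to infinity with $m$. Since $U(\Gamma(t))=\varrho^{4k}$, property $(a)$ holds.

For $(b)$, write
$$
y^+:=y-a\nabla U(y)+e=\Gamma(t)+\delta\,\Gamma'(t)+(1-a\Lambda)z+e,\qquad0<\delta\lesssim\Lambda/t .
$$
If $c$ is small, then $t$ is large and
$$
|y^+-\Gamma(t+\delta)|\le\big(1-a\Lambda+O(\Lambda^2/t)+O(c\Lambda)\big)\frac\varrho t\le\Big(1-\frac{a\Lambda}2\Big)\frac\varrho t .
$$
Minimize $|y^+-\Gamma(u)|$ over $|u-t-\delta|\le C/t$. Since $|\Gamma'|\asymp\varrho$ and $|\Gamma''|\lesssim\varrho$, the values at the endpoints exceed $\varrho/t$ when $C$ is a large constant. The minimum is thus attained at an interior point $t^+$, and $z^+=y^+-\Gamma(t^+)$ is orthogonal to $\Gamma'(t^+)$. Finally, $|t^+-t|\lesssim1/t$ and $t^{-2}=\varrho^{2m}=o(\Lambda)$, so
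$$
\frac{\varrho(t^+)}{t^+}=\big(1+O(t^{-2})\big)\frac\varrho t>\Big(1-\frac{a\Lambda}2\Big)\frac\varrho t\ge|z^+| .
$$
Therefore $y^+\in\mathcal C$.
\end{proof}

\section{Convergence to a strict saddle point}\label{sec:trap}

\subsection{Construction of the example}

Let $w_*=p_1\sigma^2/q$ if $r=s=0$, and $w_*=0$ otherwise. Put $a_0=(w_*+\varepsilon)^{-1/2}$ and $a_1=a_0^3/2$. Let $\ell=\lim(n\gamma_n)^{-1}$, so that $\ell=0$ if $\beta<1$ and $\ell=1/\gamma_1$ if $\beta=1$.

\paragraph{The slow directions.} We choose $U:\R^N\to\R_+$ and $\nu\in(0,\kappa)$ as follows. Along trapped trajectories, $|\nabla U|$ will be of order $n^{-\nu}$.
\begin{itemize}
\item If $\beta<1$, $U$ is a slow valley and $\nu=(1-\beta)\omega/(2\omega-1)$. In case $i)$ of Theorem \ref{thm:trap}, we use Proposition \ref{prop:valley} with $\omega$ large. In case $ii)$, we use $y^{2j}$ with $j$ large.
\item If $\beta=1$, we take $N=1$ and $U(y)=\mu y^2/2$ with $\mu=\nu/(a_0\gamma_1)$. Here $\nu$ is so small that $2(\nu+r+2s)/(1-\alpha)<\gamma_1q$.
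\end{itemize}
Set $A=(r+2s)/\nu$. Since $\nu<\kappa$, we can choose $B,\iota,\iota'$ and $\lambda>0$ such that
\begin{equation}\label{eq:exponents}
\frac{\nu(1+A)}{1-\alpha}<\nu B<\iota<\iota'<\frac\beta2+s,\qquad a_0\lambda<q-2\iota\ell .
\end{equation}
In particular, $B>1$ and $B-1-A>\alpha B$.

\paragraph{The objective.} Let $d=2N$, and write $\theta=(\theta^+,\theta^-)$ and $w=(w^+,w^-)$ with blocks in $\R^N$. We use the orthogonal coordinates
$$
x=\frac{\theta^+-\theta^-}{\sqrt2},\qquad y=\frac{\theta^++\theta^-}{\sqrt2}.
$$
Put $\mathbf e=N^{-1/2}(1,\dots,1)$ and $\bar x=\langle\mathbf e,x\rangle$. Let $V$ be a smooth, even, positive double well with exactly three critical points, equal to $1-\lambda t^2/2$ near $0$ and to $t^2$ for large $|t|$. Define
$$
f(\theta)=U(y)+V(\bar x)+\tfrac12\big(|x|^2-\bar x^2\big).
$$
This function is positive and coercive, with a bounded Hessian. Its critical points are two global minimizers and a strict saddle at $0$. In particular, $\Hf$ holds. Near $0$, $\nabla_xf=Hx$ with $H=I-(1+\lambda)\mathbf e\mathbf e^\top$.

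\paragraph{The noise.} Let $\chi$ be smooth, supported in $[-2,2]$, with $\chi(t)=t^2/2$ on $[-1,1]$. For a large constant $K$, fixed in Step 4 below, define $\Psi:\R\times\R^N\to\R^N$ by $\Psi(t,0)=0$ and
$$
\Psi(t,P)=-K\,P\,|P|^{2B-2-A}\,\chi\big(t/|P|^B\big).
$$
Let $\psi$ be a smooth compactly supported function, equal to $1$ near $0$. In the coordinates $(x,y)$, set
$$
\Phi(x,y)=\big(x,\ y+h(x,y)\big),\qquad h(x,y)=\psi(\theta/\delta_0)\,\Psi\big(\bar x,\nabla U(y)\big).
$$

\begin{lemma}\label{lem:holder}
For small $\delta_0$, the map $\Phi$ is admissible. Moreover, $|Dh|\lesssim|\nabla U(y)|^{B-1-A}$ near $0$.
\end{lemma}

\begin{proof}
The map $\Psi$ is smooth off $(0,0)$. For $0<|P|\le1$,
$$
|\Psi|\lesssim|P|^{2B-1-A},\qquad|D\Psi|\lesssim|P|^{B-1-A},\qquad|D^2\Psi|\lesssim|P|^{-1-A}.
$$
So $\Psi$ is $C^1$ and $D\Psi(0,0)=0$. Take two points $(t,P)$ and $(t',P')$ at distance $\delta$, with $|P'|\le|P|\le1$. If $\delta\ge|P|^B/2$, the values of $D\Psi$ at these points differ by $O(|P|^{B-1-A})=O(\delta^\alpha)$. Otherwise, the second argument has norm at least $|P|/2$ along the segment that joins them. The difference is then
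$$
O(\delta|P|^{-1-A})=O\big(\delta^\alpha|P|^{(1-\alpha)B-1-A}\big)=O(\delta^\alpha).
$$
Since $\nabla U$ is $C^2$, it follows that $Dh$ is $\alpha$-H\"older and obeys the stated bound. The $C^1$ map $\Psi(\bar x,\nabla U(y))$ vanishes at $0$ together with its differential. Hence $\sup|Dh|\to0$ as $\delta_0\to0$.
\end{proof}

\paragraph{The algorithm in the new coordinates.} Put
$$
u_n=\frac{w_n^+-w_n^-}2,\qquad a_n^\pm=(w_n^\pm+\varepsilon)^{-1/2},\qquad\bar a_n=\frac{a_n^++a_n^-}2,\qquad\hat a_n=\frac{a_n^+-a_n^-}2 .
$$
Let $g^x,g^y$ be the components of $g_{n+1}$ in the coordinates $(x,y)$. Its original blocks are $(g^y\pm g^x)/\sqrt2$, so \eqref{eq:algo} gives
\begin{equation}\label{eq:xyu}
\begin{cases}
x_{n+1}=x_n-\gamma_{n+1}(\bar a_n\cdot g^x+\hat a_n\cdot g^y)\\
y_{n+1}=y_n-\gamma_{n+1}(\bar a_n\cdot g^y+\hat a_n\cdot g^x)\\
u_{n+1}=u_n+\gamma_{n+1}(p_n\,g^x\cdot g^y-qu_n).
\end{cases}
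\end{equation}
We follow the rescaled variables
$$
P_n=n^\nu\nabla U(y_n),\qquad v_n=n^{-\nu}u_n,\qquad Z_n=(x_n,v_n).
$$

\subsection{Preliminary estimates}

Fix $0<\eta<\eta'$. We take $\eta'$ smaller than $2\nu$, $\nu(B-1-A)$ and $\iota-\nu$, and smaller than $r+2s$ if this number is positive. By \eqref{eq:exponents}, $\eta'\ell<q$. Define
$$
\mathcal Y_n=\begin{cases}\{y\in\mathcal C:\ \tau_n<U(y)^{1-2\omega}<2\tau_n\}&\text{if }\beta<1,\\ \{y\in\R:\ 1<n^\nu\mu y<2\}&\text{if }\beta=1.\end{cases}
$$
This open set is non-empty for large $n$. The entrance of the trap at time $n$ is the open set $\mathcal O_n$ of states $(\theta_n,w_n)$ such that
$$
y_n\in\mathcal Y_n,\qquad|w_n-w_*|<n^{-\eta'},\qquad|Z_n|<n^{-\iota'} .
$$
Start the algorithm from a point of $\mathcal O_{n_0}$ at a large time $n_0$. Let $T$ be the first $n\ge n_0$ at which one of the following conditions fails:
\begin{equation}\label{eq:boot}
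c_1\le|P_n|\le c_2,\qquad|w_n-w_*|\le n^{-\eta},\qquad|Z_n|\le n^{-\iota}.
\end{equation}
The constants $c_1,c_2>0$ are fixed in Step 2 below, and do not depend on $K$.

In the rest of this section, $o(1)$ denotes a quantity bounded by a deterministic number that tends to $0$ as $n_0\to\infty$, uniformly in $n\ge n_0$ and in the starting point. For instance, $\theta_n=o(1)$ for $n<T$, because $|\nabla U|$ is bounded below outside any neighbourhood of $0$.

A \emph{window} is an integer interval $[n,n']$ with $n_0\le n<n'\le T$ whose duration $\tau_{n'}-\tau_n$ is at most $2$. On intervals of bounded duration,
\begin{equation}\label{eq:ratio}
n'/n=e^{\ell(\tau_{n'}-\tau_n)}+o(1).
\end{equation}
The next deterministic lemma is a form of the classical stability principle for slowly varying linear systems \cite{Des}.

\begin{lemma}\label{lem:linear}
Let $0<\upsilon<\upsilon'$, and let $\mathcal M$ be a compact set of matrices whose eigenvalues have real parts less than $-\upsilon\ell$. Suppose that $|Y_{n_0}|\le n_0^{-\upsilon'}$ and that, for $n_0\le n<T$,
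$$
Y_{n+1}=Y_n+\gamma_{n+1}\big(M_nY_n+o(1)|Y_n|\big)+\delta_{n+1},\qquad M_n\in\mathcal M .
$$
Suppose also that on every window $[n,n']$,
$$
\max_{n\le i<n'}|M_i-M_n|=o(1),\qquad\Big|\sum_{i=n}^{n'-1}\delta_{i+1}\Big|\lesssim n^{-\upsilon'} .
$$
Then $n^\upsilon|Y_n|=o(1)$ for $n_0\le n\le T$.
\end{lemma}

\begin{proof}
By compactness, there is $L>0$ such that $|e^{LM}|\le\frac14e^{-\upsilon\ell L}$ for all $M\in\mathcal M$. Let $n_{j+1}$ be the first index with $\tau_{n_{j+1}}\ge\tau_{n_j}+L$. The block $[n_j,n_{j+1}\wedge T]$ is a union of a bounded number of windows.

On this block, subtract the partial sums of $(\delta_n)$ from $Y_n$. The result is an Euler scheme for $\dot Y=M_{n_j}Y$, with one-step errors $\gamma_{n+1}\big(o(1)|Y_n|+O(n_j^{-\upsilon'})\big)$. The discrete Gronwall lemma gives, throughout the block,
$$
Y_n=e^{(\tau_n-\tau_{n_j})M_{n_j}}Y_{n_j}+o(1)|Y_{n_j}|+O(n_j^{-\upsilon'}).
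$$
By \eqref{eq:ratio}, the numbers $z_j=n_j^\upsilon|Y_{n_j}|$ satisfy $z_{j+1}\le z_j/2+o(1)$ as long as $n_{j+1}\le T$. Since $z_0=o(1)$, all of them are $o(1)$. The last display handles the indices inside the blocks.
\end{proof}

\subsection{The trap}

\begin{proposition}\label{prop:trap}
For any law of $X$ allowed in \eqref{eq:loss}, the algorithm started in $\mathcal O_{n_0}$ at time $n_0$ satisfies $\PP(\theta_n\to0)\ge1-o(1)$.
\end{proposition}

\begin{proof}
By \eqref{eq:boot}, it is enough to prove that $\PP(T=\infty)\ge1-o(1)$.

\step{Step 1: the martingale terms.} Let $\Delta M_{n+1}$ be $(\theta_{n+1},w_{n+1})$ minus its conditional expectation given $\F_n$, multiplied by $\one_{n<T}$. For every $j\ge2$, its $L^j$ norm is $O(\gamma_{n+1}\sigma_{n+1})$. By the inequalities of Doob, Burkholder and Minkowski,
$$
\max_{n':\ \tau_{n'}-\tau_n\le2}\Big|\sum_{i=n}^{n'-1}\Delta M_{i+1}\Big|
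$$
has $L^j$ norm $O(n^{-\beta/2-s})$. Since $\iota'<\beta/2+s$, we can apply Markov's inequality with a large $j$ and sum over $n$. With probability $1-o(1)$, this maximum is at most $n^{-\iota'}$ for all $n\ge n_0$.

From now on we work on this event. We show that \eqref{eq:boot} holds at every finite $n\le T$, which forces $T=\infty$.

\step{Step 2: the slow variable.} For $n<T$, we have $\bar a_n=a_0+O(n^{-\eta})$ and $|x_n|\le n^{-\nu-\eta}$. Hence \eqref{eq:xyu} gives
\begin{equation}\label{eq:y}
y_{n+1}=y_n-a_0\gamma_{n+1}\nabla U(y_n)+\delta_{n+1},
\end{equation}
where the sum of the $\delta_{i+1}$ over any window $[n,n']$ is $O(n^{-\nu-\eta})$.

Suppose first that $\beta<1$. Over a window, $y$ moves by $O(n^{-\nu})$, in a region where $\nabla^2U=o(1)$. Therefore
\begin{equation}\label{eq:slow}
P_{n'}-P_n=o(1),
\end{equation}
and
$$
y_{n'}=y_n-a_0(\tau_{n'}-\tau_n)\nabla U(y_n)+o(1)|\nabla U(y_n)| .
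$$
Cut $[n_0,T]$ into consecutive windows of duration between $1$ and $2$, followed by at most one shorter window. By property $(b)$ of Definition \ref{def:valley}, $y_n\in\mathcal C$ at all their left endpoints. Over a window of duration at least $1$,
$$
U(y_{n'})=U(y_n)-a_0(\tau_{n'}-\tau_n)|\nabla U(y_n)|^2(1+o(1)).
$$
By property $(a)$, $|\nabla U|^2\asymp U^{2\omega}=o(U)$. So $U^{1-2\omega}$ increases by an amount $\asymp\tau_{n'}-\tau_n$ over this window. Since $y_{n_0}\in\mathcal Y_{n_0}$, at all left endpoints we get
$$
U(y_n)^{1-2\omega}\asymp\tau_n,\qquad|\nabla U(y_n)|\asymp\tau_n^{-\omega/(2\omega-1)}\asymp n^{-\nu}.
$$
Once $n_0$ is large, the constants in these two estimates depend only on $U,a_0,\gamma_1,\beta$. We can thus fix $c_1,c_2$ in advance so that $2c_1\le|P_n|\le c_2/2$ at the left endpoints. By \eqref{eq:slow}, the first condition of \eqref{eq:boot} holds for all $n\le T$.

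Suppose now that $\beta=1$. Since $a_0\mu\gamma_{n+1}=\nu/(n+1)$, equation \eqref{eq:y} becomes
$$
P_{n+1}=\big(1+O(n^{-2})\big)P_n+\mu(n+1)^\nu\delta_{n+1}.
$$
Summation by parts gives $P_{n'}-P_n=O(n^{-1}+n^{-\eta})$ on each window, so \eqref{eq:slow} holds again. By \eqref{eq:ratio}, the left endpoints of the consecutive windows grow geometrically. Hence $P_n-P_{n_0}=o(1)$ for all $n\le T$, and $c_1=1/2$, $c_2=3$ are suitable.

\step{Step 3: the preconditioner.} For $n<T$, Lemma \ref{lem:holder} gives
$$
\E[g_{n+1}^{\odot2}|\F_n]=O(n^{-2\nu})+\sigma_{n+1}^2\big(1+O(n^{-\nu(B-1-A)})\big).
$$
By the choice of $w_*$ and $\eta'$, it follows that $p_n\E[g_{n+1}^{\odot2}|\F_n]=qw_*+O(n^{-\eta'})$. We apply Lemma \ref{lem:linear} to $w_n-w_*$, with $\mathcal M=\{-qI\}$ and $(\upsilon,\upsilon')=(\eta,\eta')$. This yields the second condition of \eqref{eq:boot} for all $n\le T$.

\step{Step 4: the feedback loop.} For $n<T$, the inequality $\iota>\nu B$ gives $|\bar x_n|<|\nabla U(y_n)|^B$. Near $\theta_n$, we therefore have
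$$
h=-\frac K2\,\bar x^2\,\frac{\nabla U}{|\nabla U|^{2+A}} .
$$
The components of the noise are $\zeta^x=\bar X^x+(\partial_xh)^\top\bar X^y$ and $\zeta^y=(I+\partial_yh)^\top\bar X^y$. Hence
$$
\E[\zeta^x_i\zeta^y_i|\F_n]=\partial_{x_i}h_i+\sum_j\partial_{x_i}h_j\,\partial_{y_i}h_j .
$$
Since $\partial_yh(\theta_n)=o(1)$ by Lemma \ref{lem:holder}, we obtain
$$
\E[g^x\cdot g^y|\F_n]=(Hx_n)\cdot\nabla U(y_n)-\sigma_{n+1}^2\frac K{\sqrt N}\,n^{\nu(1+A)}\,\bar x_n\Big(\frac{P_n}{|P_n|^{2+A}}+o(1)\Big).
$$
We also have
$$
p_n\sigma_{n+1}^2n^{\nu A}=p_1\sigma^2+o(1),\qquad\hat a_n=-(a_1+o(1))\cdot u_n,\qquad\Big(1+\frac1n\Big)^{-\nu}=1-\gamma_{n+1}(\nu\ell+o(1)).
$$
Put $K'=Kp_1\sigma^2/\sqrt N$ and $q'=q+\nu\ell$. Inserting these relations into \eqref{eq:xyu} gives
$$
Z_{n+1}=Z_n+\gamma_{n+1}\big(M(P_n)Z_n+o(1)|Z_n|\big)+\delta'_{n+1},
$$
where
$$
M(P)\begin{pmatrix}x\\v\end{pmatrix}=\begin{pmatrix}-a_0Hx+a_1P\cdot v\\-K'|P|^{-2-A}\,\bar x\,P-q'v\end{pmatrix}.
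$$
The term $\delta'_{n+1}$ consists of the $x$-component of $\Delta M_{n+1}$ and of $(n+1)^{-\nu}$ times its $u$-component. By Step 1 and summation by parts, its sums over windows are $O(n^{-\iota'})$.

We now locate the spectrum of $M(P)$. The pair $(\bar x,\langle P,v\rangle)$ is transformed by the matrix
$$
\begin{pmatrix}a_0\lambda&a_1/\sqrt N\\-K'|P|^{-A}&-q'\end{pmatrix}.
$$
We fix $K$ so large that its eigenvalues are non-real whenever $c_1\le|P|\le c_2$. Their real part is then $(a_0\lambda-q')/2$, which is less than $-\iota\ell$ by \eqref{eq:exponents}. If $N>1$, there remains the invariant subspace $\{\bar x=0,\ \langle P,v\rangle=0\}$. On it, $M(P)$ is triangular, with eigenvalues $-a_0$ and $-q'$. These are also less than $-\iota\ell$, since $N>1$ occurs only when $\ell=0$.

By \eqref{eq:slow}, $M(P_n)$ varies by $o(1)$ over each window. Lemma \ref{lem:linear} applies with $\mathcal M=\{M(P):c_1\le|P|\le c_2\}$ and $(\upsilon,\upsilon')=(\iota,\iota')$. It yields the third condition of \eqref{eq:boot} for all $n\le T$.
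\end{proof}

\subsection{End of the proof of Theorem \ref{thm:trap}}

For Gaussian samples, $(g_2,\dots,g_{n_0})$ has an everywhere positive density, and $(\theta_{n_0},w_{n_0})$ is a continuous function of this vector. The set $\mathcal O_{n_0}$ is open. By Proposition \ref{prop:trap} and the Markov property, it suffices to find, for large $n_0$, one value of $(g_2,\dots,g_{n_0})$ that leads from $(\theta_1,w_1)$ into $\mathcal O_{n_0}$.

Choose $g_2$ so that $w_2^+=w_2^-$. Then choose $g_3=(t,-t)$, with $t\in\R^N$ such that $\theta_3^+=\theta_3^-$. This keeps $w_3^+=w_3^-$. Next, take
$$
g_4=(t',t'),\qquad g_n=(-1)^n\varsigma\,(1,\dots,1)\quad\text{for }n\ge5,
$$
where $\varsigma=\sigma$ if $r=s=0$, and $\varsigma=0$ otherwise. For $n\ge4$, we then have $Z_n=0$ and
$$
w_{n+1}-w_*=(1-q\gamma_{n+1})(w_n-w_*).
$$
Each coordinate of $(w_n+\varepsilon)^{-1/2}$ is thus monotone, and bounded by $\varepsilon^{-1/2}$. By summation by parts, $y_{n_0}-y_4$ is bounded uniformly in $n_0$ and $t'$. Its $i$-th coordinate is a continuous function of $t'_i$ alone, and the $i$-th coordinate of $y_4$ is a non-constant affine function of $t'_i$.

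By the intermediate value theorem, we can choose $t'$, bounded uniformly in $n_0$, so that $y_{n_0}$ is a prescribed point of $\mathcal Y_{n_0}$. Finally, $|w_{n_0}-w_*|\lesssim e^{-q\tau_{n_0}}=o(n_0^{-\eta'})$, because $\eta'\ell<q$. Hence $(\theta_{n_0},w_{n_0})\in\mathcal O_{n_0}$. \qed

\section{Almost sure avoidance on the other side of the thresholds}\label{sec:avoid}

Throughout this section, the assumptions of Theorem \ref{thm:avoid} hold. In both cases $\alpha+r+s>0$, since otherwise $\kappa=\beta/2>(1-\beta)/2$. Consequently, $\kappa<\beta/2$.

\subsection{Size of the gradient}

Let $\mathcal N$ be a ball in $\R^{2d}$ and let $n_1\ge1$. Let $T_1$ be the first $n\ge n_1$ such that $(\theta_n,w_n)\notin\mathcal N$. For $a>0$ and $n,k\ge n_1$, put
$$
G_k=|\nabla f(\theta_k)|\one_{k<T_1},\qquad Q_n=\sum_{k\ge n}\gamma_{k+1}G_k\,e^{-a(\tau_k-\tau_n)} .
$$
We use the following special case of the quantitative Sard theorem.

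\begin{theorem}[Yomdin \cite{Yom}; see also {\cite[Chapter 9]{YC}}]\label{thm:yomdin}
Let $f$ be $C^j$ near a closed ball $\mathcal B\subset\R^d$. There is a constant $C$ such that, for $0<\delta\le1$, the set
$$
\mathcal S_\delta=f\big(\{\theta\in\mathcal B:\ |\nabla f(\theta)|\le\delta\}\big)
$$
can be covered by $C\delta^{-d/j}$ intervals of length $\delta$.
\end{theorem}

\begin{lemma}\label{lem:Q}
For all $\mathcal N$, $n_1$ and $a$, we have $\liminf_nn^\kappa\,\E Q_n=0$.
\end{lemma}

\begin{proof}
Let $\mathcal B$ be a closed ball that contains the projection of $\mathcal N$ on the $\theta$-variable. Let $\bar f$ be a compactly supported $C^2$ function, equal to $f$ near $\mathcal B$. Let $\varphi$ be such that $0\le\varphi'\le1$ and $\varphi'$ is $L$-Lipschitz, and put $F=\varphi\circ\bar f$. On $\{k<T_1\}$, Taylor's formula and the fourth moment bound give
\begin{equation}\label{eq:ito}
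\E[F(\theta_{k+1})|\F_k]\le F(\theta_k)-c\gamma_{k+1}\varphi'(f(\theta_k))G_k^2+C\gamma_{k+1}^2+CL\big(\gamma_{k+1}^2G_k^2+\gamma_{k+1}^4\big),
\end{equation}
with $c,C>0$ independent of $\varphi$. Taking $\varphi(t)=t$, we find that $\E\sum_k\gamma_{k+1}G_k^2<\infty$. We also note that
\begin{equation}\label{eq:kernel}
\sum_{k\ge n}\gamma_{k+1}e^{-a(\tau_k-\tau_n)}\lesssim1,\qquad\sum_{n\le k}\gamma_ne^{-a(\tau_k-\tau_n)}\lesssim1 .
\end{equation}

\step{Case $i)$.} By the Cauchy--Schwarz inequality and \eqref{eq:kernel}, $\sum_n\gamma_n\E Q_n^2<\infty$. Since $\sum1/n=\infty$, this implies that $\liminf n^{1-\beta}\E Q_n^2=0$. The claim follows from $\kappa\le(1-\beta)/2$.

\step{Case $ii)$.} Fix $0<\eta<1$ with $\kappa+\eta<1-\beta$. For $\sqrt{\gamma_n}\le\delta\lesssim1$, take
$$
\varphi'=\big(1-\operatorname{dist}(\cdot,\mathcal S_\delta)/\delta\big)_+,\qquad L=1/\delta .
$$
By Theorem \ref{thm:yomdin} with $j\ge d/\eta$, the oscillation of $\varphi$ is $O(\delta^{1-\eta})$. For $k\ge n$, we have $L\gamma_{k+1}\le\delta$. Summing \eqref{eq:ito} over $n\le k<T_1$ therefore gives
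$$
\E\sum_{k\ge n}\gamma_{k+1}G_k^2\one_{G_k\le\delta}\lesssim\delta^{1-\eta}+n\gamma_n^2 .
$$
Keep only the terms with $G_k>\delta/2$, divide by $\delta$, and sum over $\delta=2^i\sqrt{\gamma_n}$, $i\ge1$. Since $(G_k)$ is bounded, we obtain
$$
\E\sum_{k\ge n}\gamma_{k+1}G_k\one_{G_k>\sqrt{\gamma_n}}\lesssim n^\eta+n\gamma_n^{3/2}.
$$
With \eqref{eq:kernel}, this yields $\sum_{m=n}^{2n}\gamma_m\E Q_m\lesssim n^\eta+n\gamma_n^{3/2}$. Some $m\in[n,2n]$ thus satisfies
$$
\E Q_m\lesssim n^{\eta-(1-\beta)}+n^{-\beta/2}=o(n^{-\kappa}).\qedhere
$$
\end{proof}

\subsection{Two independent continuations}

\begin{proposition}\label{prop:exit}
Let $\theta^*$ be a strict saddle and let $w^*\in\R_+^d$. There is an open ball $\mathcal N$ centered at $(\theta^*,w^*)$ such that $\PP(T_1=\infty)=0$ for every $n_1$.
\end{proposition}

\begin{proof}
Write $D(w)=\operatorname{diag}(w+\varepsilon)^{-1/2}$ and $J=-D(w^*)\nabla^2f(\theta^*)$. This matrix is similar to $-D(w^*)^{1/2}\nabla^2f(\theta^*)D(w^*)^{1/2}$. It is therefore diagonalizable with real eigenvalues $\lambda_i$, and the largest one, $\lambda_1$, is positive. Fix $\mu\in(0,\lambda_1)$ that is not an eigenvalue.

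The number $\eta\in(0,1)$ will be fixed in Step 3. We take $\mathcal N$ of radius at most $1$, and so small that for all $(\theta,w),(\theta',w')\in\mathcal N$ with $w,w'\in\R_+^d$,
\begin{equation}\label{eq:small}
|\nabla f(\theta)|\le\eta,\qquad\big|D(w')\big(\nabla f(\theta)-\nabla f(\theta')\big)+J(\theta-\theta')\big|\le\eta|\theta-\theta'| .
\end{equation}
The implicit constants below depend neither on $\eta$ nor on $n$.

\step{Step 1: the coupling.} Fix a large $n\ge n_1$. Let $(\theta'_k,w'_k)$ be a second run that equals the first up to time $n$. Given $\F_n$, its future is drawn independently of the first run, from the same conditional law. Let $T$ be the first $k\ge n$ at which one of the runs is outside $\mathcal N$.

Put $D_k=D(w_k)$ and $D'_k=D(w'_k)$ for $k<T$, and $D_k=D'_k=D(w^*)$ for $k\ge T$. Define
$$
\Delta M_{k+1}=-\gamma_{k+1}\sigma_{k+1}\big(D_k\zeta_{k+1}-D'_k\zeta'_{k+1}\big).
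$$
Let $\Delta N_{k+1}$ be $w_{k+1}-w'_{k+1}$ minus its conditional expectation given the joint past, multiplied by $\one_{k<T}$. Given the joint past, $\zeta_{k+1}$ and $\zeta'_{k+1}$ are independent. So $\Delta M_{k+1}$ has conditional covariance $\asymp\gamma_{k+1}^2\sigma_{k+1}^2I$ and conditional fourth moment $O(\gamma_{k+1}^4\sigma_{k+1}^4)$. The conditional second moment of $\Delta N_{k+1}$ is $O(\gamma_{k+1}^2\sigma_{k+1}^2)$.

Superscripts $i$ denote coordinates in an eigenbasis of $J$. Set
$$
\Pi_k=\prod_{j=n+1}^k(1+\mu\gamma_j),\qquad L_k^i=\prod_{j=n+1}^k(1+\lambda_i\gamma_j),
$$
$$
Y=\sum_{k>n}\frac{\Delta M^1_k}{L^1_k},\qquad\Xi=\sup_{m>n}\Big|\sum_{k=n+1}^m\frac{(\Delta M_k,\Delta N_k)}{\Pi_k}\Big| .
$$
Recall that $\rho_n^2=\gamma_n\sigma_n^2$. Both $\sum_{k>n}\gamma_k^2\sigma_k^2\Pi_k^{-2}$ and $\sum_{k>n}\gamma_k^2\sigma_k^2(L_k^1)^{-2}$ are $\asymp\rho_n^2$. For the lower bound, it suffices to keep the indices with $\tau_k-\tau_n\le1$. The inequalities of Doob and Burkholder give
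$$
\E[\Xi^2|\F_n]\lesssim\rho_n^2,\qquad\E[Y^2|\F_n]\asymp\rho_n^2,\qquad\E[Y^4|\F_n]\lesssim\rho_n^4 .
$$
By the Paley--Zygmund and Markov inequalities, there is $c_0>0$, independent of $\eta$ and $n$, such that
\begin{equation}\label{eq:PZ}
\PP\big(|Y|\ge c_0\rho_n,\ \Xi\le\rho_n/c_0\ \big|\ \F_n\big)\ge c_0 .
\end{equation}

\step{Step 2: if both runs stay in $\mathcal N$, then $Y$ is small.} We work on the event $\{T_1=T=\infty\}$. Let $\Theta_k=\theta_k-\theta'_k$ and $R=\sup_{k\ge n}|\Theta_k|/\Pi_k$, which is finite. By \eqref{eq:small},
\begin{equation}\label{eq:diff}
\Theta_{k+1}=\Theta_k+\gamma_{k+1}(J\Theta_k+e_k)+\Delta M_{k+1},\qquad|e_k|\lesssim\eta|\Theta_k|+G_k|w_k-w'_k| .
\end{equation}
By $\Hs$, with the convention $0^0=1$,
$$
w_{k+1}-w'_{k+1}=(1-q\gamma_{k+1})(w_k-w'_k)+\gamma_{k+1}\,O\big(|\Theta_k|+n^{-r-2s}|\Theta_k|^\alpha\big)+\Delta N_{k+1}.
$$
If $\alpha=1$, the second term in the $O(\cdot)$ is absorbed by the first. The terms it generates below are then omitted, and we set $Q_n=0$. If $\alpha<1$, we define $Q_n$ with $a=\mu(1-\alpha)/4$.

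For $b>0$, we have $\sum_{j=n}^{k-1}\gamma_{j+1}\Pi_j^b\lesssim\Pi_k^b$. We iterate the last recursion from $w_n=w'_n$, and treat the martingale term by summation by parts. This gives
$$
|w_k-w'_k|\lesssim\Pi_k(R+\Xi)+n^{-r-2s}R^\alpha\,\Pi_k^{(1+\alpha)/2}.
$$
Now $R^\alpha\le\rho_n^{\alpha-1}(R+\rho_n)$ and $n^{-r-2s}\rho_n^{\alpha-1}\asymp n^\kappa$. Moreover, $G_k\le\eta$, and $\Pi_k\ge e^{\mu(\tau_k-\tau_n)/2}$ for large $n$. Therefore
\begin{equation}\label{eq:e}
\frac{|e_k|}{\Pi_k}\lesssim\eta(R+\Xi)+(R+\rho_n)\,n^\kappa G_k\,e^{-a(\tau_k-\tau_n)} .
\end{equation}

We solve \eqref{eq:diff} in each coordinate. If $\lambda_i<\mu$, we iterate forward from $\Theta_n=0$. If $\lambda_i>\mu$, we iterate backward from infinity, using that $(\Theta_k)$ is bounded and $L^i_k\to\infty$. With $\pi^i_{k,j}=L_k^i\Pi_j/(L_j^i\Pi_k)$, we find
\begin{equation}\label{eq:LP}
\frac{\Theta_k^i}{\Pi_k}=
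\begin{cases}
\displaystyle\sum_{n<j\le k}\pi^i_{k,j}\,\frac{\gamma_je^i_{j-1}+\Delta M^i_j}{\Pi_j}&\text{if }\lambda_i<\mu,\\[4mm]
\displaystyle-\sum_{j>k}\pi^i_{k,j}\,\frac{\gamma_je^i_{j-1}+\Delta M^i_j}{\Pi_j}&\text{if }\lambda_i>\mu .
\end{cases}
\end{equation}
In both sums, the weights $\pi^i_{k,j}$ lie in $[0,1]$, are monotone in $j$, and satisfy $\sum_j\gamma_j\pi^i_{k,j}\lesssim1$. By summation by parts, the martingale terms contribute $O(\Xi)$.

Assume in addition that $n^\kappa Q_n\le\eta$. By \eqref{eq:e}, the terms $e_{j-1}$ then contribute $O(\eta(R+\Xi+\rho_n))$. For small $\eta$, it follows that $R\lesssim\Xi+\rho_n$. Finally, take $i=1$ and $k=n$ in \eqref{eq:LP}. The left-hand side is zero, and the martingale terms sum to $-Y$. Hence
\begin{equation}\label{eq:Ysmall}
|Y|\lesssim\eta(\Xi+\rho_n).
\end{equation}

\step{Step 3: conclusion.} Fix $\eta$ so small that \eqref{eq:Ysmall} is incompatible with the event in \eqref{eq:PZ}. This fixes $\mathcal N$. Let $\mathcal G=\{T_1=\infty\}$. Given $\F_n$, both runs realize $\mathcal G$ with probability $\PP(\mathcal G|\F_n)^2$. By Steps 1 and 2,
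$$
\PP(\mathcal G|\F_n)^2\le1-c_0+\PP(n^\kappa Q_n>\eta\,|\,\F_n).
$$
By Lemma \ref{lem:Q}, the last term tends to $0$ almost surely along a subsequence. By L\'evy's zero-one law, the left-hand side tends to $\one_{\mathcal G}$. Therefore $\one_{\mathcal G}\le1-c_0$ almost surely, and $\PP(\mathcal G)=0$.
\end{proof}

\subsection{End of the proof of Theorem \ref{thm:avoid}}

Consider the event that $(\theta_n)$ converges. On this event, $p_n\E[g_{n+1}^{\odot2}|\F_n]$ converges, because either $p_n\sigma_{n+1}^2\to0$, or $p_n\sigma_{n+1}^2$ is constant and $S$ is continuous. The martingale part of the recursion for $w_n$ has summable conditional variances, so it converges almost surely there. Hence $(w_n)$ converges almost surely on this event.

By Lindel\"of's theorem, the pairs $(\theta^*,w^*)$, with $\theta^*$ a strict saddle and $w^*\in\R_+^d$, are covered by countably many of the balls given by Proposition \ref{prop:exit}. If $(\theta_n,w_n)$ converges to such a pair, it stays in one of these balls from some time on. This has probability zero. \qed

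\medskip
Corollary \ref{cor} follows from Theorem \ref{thm:trap} $i)$ and Theorem \ref{thm:avoid} $i)$, since its condition is equivalent to $\kappa\le(1-\beta)/2$.

\end{document}
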